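# Learning From Efficiently Compressed Observations: Tight Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner sees the inputs of a training sample of size $n$ and receives $nR$ bits from an encoder that sees both inputs and labels. For halfspaces in dimension $d$, an unrestricted encoder attains excess risk $O(\sqrt{d/n})$ with only $O(d\log n)$ bits, because it can do the learning itself. We show that this saving is unavailable to polynomial-size encoders unless $\mathsf{coNP}\subseteq\mathsf{NP/poly}$. For $d\le nR\le n\le d^\kappa$, every such encoder incurs worst-case excess risk at least $c_\kappa\sqrt{d/(nR)}$ for infinitely many $d$. The learner must output a halfspace, but its computation is unlimited. Sending the first $nR$ labels matches this bound up to a constant factor. If the best halfspace has error at most $\nu$, the lower bound becomes $c_\kappa\nu\sqrt{d/(nR)}$. Under a stronger pseudorandomness assumption, we construct classes of $2^d$ or fewer regression functions for which the corresponding order in Gaussian noise is $d/(nR)$, even when the learner may output any function.

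## I. Introduction and problem statement

Consider a pair $(X,Y)$ with an unknown law $P$, a class $\mathcal F$ of predictors and a loss $\ell$. Write
$$L(f,P)=\mathbb E\,\ell(f(X),Y),\qquad L^*(\mathcal F,P)=\inf_{f\in\mathcal F}L(f,P).$$
From $n$ independent copies of $(X,Y)$ one seeks $\hat f\in\mathcal F$ with small excess risk $L(\hat f,P)-L^*(\mathcal F,P)$. In the model of Raginsky [1], the inputs $X^n$ are known to both an encoder and a learner, while the labels $Y^n$ must be described with $R$ bits per sample. His scheme reproduces the labels with a lossy source code and then runs empirical risk minimization (ERM). Its asymptotic excess risk is bounded in terms of a conditional distortion-rate function. He observes that designing the code and the learner jointly should do better, and he asks for minimax lower bounds and for efficient schemes.

Information theory places little limit on joint design, since the encoder holds the whole sample. For a binary class of VC dimension $d$, it can run ERM and name the resulting pattern on $X^n$ with about $d\log(en/d)$ bits. This, however, moves the entire learning problem to the encoder, which in the motivating application is a sensor array. We ask how much of the gain survives when the encoder must be efficient and the learner may compute for as long as it likes.

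Hardness of learning does not answer this question. If the labels are noiseless, the encoder can send a random linear hash of length $O(d\log n)$, and the learner can recover all the labels by exhaustive search. This works however hard the class is to learn. A lower bound must therefore exclude every short message that a powerful learner could use, including messages that the encoder cannot itself interpret.

Formally, a *scheme* with $B=nR$ bits consists of an encoder and a learner,
$$J=e(X^n,Y^n,\omega)\in\{0,1\}^B,\qquad \hat f=\hat f(X^n,J,\omega)\in\mathcal F,$$
where $\omega$ is a shared string of fair coins. The decoder of [1] is absorbed into the learner. We consider sequences of problems and schemes indexed by a size parameter $d$. A sequence of schemes is *efficient* if $e$ is computed by a Boolean circuit whose size, inputs included, is polynomial in $d$. This covers randomized polynomial-time encoders. The encoder may be tailored to $\mathcal F$, and the learner is an arbitrary function.

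Our main result concerns halfspaces in dimension $d$, with $d\le nR\le n\le d^\kappa$ for a fixed $\kappa$. Unless $\mathsf{coNP}\subseteq\mathsf{NP/poly}$, every efficient sequence of schemes satisfies
$$\sup_P\Big[\mathbb E L(\hat f,P)-L^*(\mathcal F,P)\Big]\ \ge\ c_\kappa\sqrt{\frac d{nR}}$$
for infinitely many $d$. Discarding all but $nR$ labels attains this order, so efficient joint design gains at most a constant factor over subsampling. For example, with $n=d^2$ and $B=\lceil d\log(ed)\rceil$, an unrestricted encoder attains $O(1/\sqrt d)$, while the bound above is of order $1/\sqrt{\log d}$.

Section II lists the assumptions and the published facts we use. Section III treats halfspaces, and Section IV treats regression in Gaussian noise. Section V discusses what remains open. The Appendix proves the upper bounds for halfspaces.

### A. Related work

Raginsky [2] showed that, under an entropy condition, zero rate suffices asymptotically when the encoder sees the whole sample. Zhu and Lafferty [3] found the sharp tradeoff between bits and risk over Sobolev ellipsoids. Neither work restricts the encoder's computation. The lower bounds studied by Ahlswede and Burnashev [4], Hadar et al. [5] and Kane et al. [6] rely on no party seeing all the data, so they do not apply here. NP-hardness of agnostic halfspace learning [7] prevents the encoder from finding a good halfspace, but does not bound the length of its message.

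The closest work in method is on instance compression, by Harnik and Naor [8], Fortnow and Santhanam [9] and Drucker [10] (see also Dell [11]). From Drucker we take the reduction to statistical distance and the use of the minimax theorem to produce advice. Liu and Vaikuntanathan [12] break private information retrieval by estimating which database entries a short answer is informative about, and our proof follows the same principle. We also use majority random access codes [13], nested in the manner of [14], and an elimination argument of the kind known for membership-comparable sets [15]. The dependence on $\nu$ comes from a dilution familiar in active learning [16]. Hardness against nondeterministic circuits was used to obtain incompressible functions in [17].

The new ingredient is an embedding of a retrieval problem into halfspace learning that loses only a constant factor. The hard formulas are placed in the inputs, where they cost no bits, and the labels carry only the database. We know of no earlier lower bound of order $\sqrt{d/(nR)}$ for halfspaces when the encoder sees the entire sample and knows the class.

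## II. Assumptions

Logarithms are binary unless written $\ln$, and $[q]=\{1,\dots,q\}$. In Section III the input space is $\{-d,\dots,d\}^d$, the labels are $\pm1$, the loss is the zero-one loss, and
$$\mathcal F_d=\{f_w(x)=\operatorname{sgn}\langle w,x\rangle:\ w\in\mathbb R^d\},\qquad \operatorname{sgn}0=-1.$$
The alphabets are finite, so the regularity conditions of [1] hold for each $d$. For $0<\nu\le1$, the worst-case excess risk of a scheme is
$$\Delta_\nu=\sup_{P:\ L^*(\mathcal F_d,P)\le\nu}\Big[\mathbb E L(\hat f,P)-L^*(\mathcal F_d,P)\Big].$$
Thus $\Delta_1$ is the distribution-free quantity.

Our complexity assumption is $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$. It says that unsatisfiability cannot be recognized by nondeterministic circuits of polynomial size, and it holds unless the polynomial hierarchy collapses.

We use the PCP theorem in the following form. Consider 3-CNF formulas on $m$ variables with between one and $m$ clauses. Let $\mathcal S_m$ be the set of satisfiable ones. Let $\mathcal U_m$ be the set of those for which every assignment violates at least a fraction $\beta$ of the clauses.

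**Fact 1** ([18]). *There is a constant $\beta\in(0,1/8]$ for which distinguishing $\mathcal S_m$ from $\mathcal U_m$ is NP-hard.*

For a random sign $T$ and a random variable $V$, define
$$\operatorname{adv}(T|V)=\mathbb E\big|\mathbb E[T|V]\big|.$$
The least probability of error in guessing $T$ from $V$ is $(1-\operatorname{adv}(T|V))/2$. If $T_1,\dots,T_r$ are independent fair signs, then $\sum_iI(T_i;V)\le I(T^r;V)$. Pinsker's and Jensen's inequalities therefore give
$$\frac1r\sum_{i=1}^r\operatorname{adv}(T_i|V)\le\sqrt{\frac{2\ln2\cdot I(T^r;V)}r}.\tag{1}$$

The advantage also equals the total variation distance, normalized to $[0,1]$, between the laws of $(V,T)$ and $(V,-T)$. The problem of distinguishing distance at most $1/3$ from distance at least $2/3$, for two laws given by sampling circuits, lies in $\mathsf{NP/poly}\cap\mathsf{coNP/poly}$ ([19]; see [11, Theorem 5]). Allowing for sampling error gives the following.

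**Fact 2.** *There are polynomial-size nondeterministic circuits with the following property. Their input describes a circuit that samples a pair $(V,T)$ from fair coins, to within total variation $1/100$. They accept if $\operatorname{adv}(T|V)\le1/4$ and reject if $\operatorname{adv}(T|V)\ge4/5$.*

In other words, the fact that an efficiently computed message is uninformative has a short certificate.

## III. The results

The labels will encode a database of $t$ records, each consisting of $N\approx d/2$ bits. The input distribution will single out one record through a satisfiability problem, and every nearly optimal halfspace will reveal most of that record. A message much shorter than $Nt$ bits is uninformative about most records. By Fact 2, those records can then be certified not to be the selected one, which yields certificates of unsatisfiability.

Fix positive integers $k,q,N,m$ with $q$ even, put $t=q^k$, and suppose that
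$$k\ge12,\qquad q\ge24k/\beta,\qquad N\ge q^{12},\qquad 1+N+kq(m+1)\le d.\tag{2}$$

We first store $t$ bits in a random label. Given $\theta\in\{\pm1\}^{[q]^k}$ and $\xi\in\{\pm1\}^{k\times q}$, assign signs to a $q$-ary tree of depth $k$. The leaf $j\in[q]^k$ receives $A_j=\theta_j$. A node $y\in[q]^{a-1}$, where $1\le a\le k$, receives
$$A_y=\operatorname{maj}(\xi_{a,1}A_{y1},\dots,\xi_{a,q}A_{yq}),$$
with ties broken by independent fair coins. Let $g_\theta(\xi)$ be the mean of the sign at the root over these coins. Inner products of functions of $\xi$ refer to the uniform distribution.

**Lemma 1.** *There is $\gamma\in[(3q)^{-1/2},1]$ such that, for every $\theta$ and $j$ and for uniform $\xi$,*
$$\mathbb E\big[g_\theta(\xi)\,\big|\,\xi_{1,j_1},\dots,\xi_{k,j_k}\big]=\gamma^k\theta_j\prod_{a=1}^k\xi_{a,j_a}.\tag{3}$$
*Moreover, if $\theta$ is uniform and $h$ is a fixed function with $|h|\le1$, then $\mathbb E\langle g_\theta,h\rangle^2\le1/t$.*

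*Proof.* Let $\Sigma$ be the sum of $q$ independent fair signs. By symmetry, the conditional mean of their majority given one of them is $\gamma$ times that sign, where $\gamma=\mathbb E|\Sigma|/q$. Hölder's inequality gives
$$\mathbb E|\Sigma|\ge(\mathbb E\Sigma^2)^{3/2}(\mathbb E\Sigma^4)^{-1/2}\ge\sqrt{q/3}.$$
Condition on $\xi_{1,j_1}$, on rows $2,\dots,k$ of $\xi$, and on the coins below the root. The other $q-1$ inputs of the root remain independent fair signs. Hence the root has conditional mean $\gamma\,\xi_{1,j_1}A_{j_1}$. Since $A_{j_1}$ does not depend on the first row, induction on $k$ proves (3).

For the second claim, expand $g_\theta$ in the characters $\prod_{(a,i)\in S}\xi_{a,i}$, with coefficients $\hat g_\theta(S)$. We use three symmetries.

- Negating a row of $\xi$ negates $g_\theta$. So $\hat g_\theta(S)=0$ unless $S$ meets every row in an odd number of places.
- Permuting the entries within rows amounts to permuting the leaves, and so preserves the law of the random function $g_\theta$. Since $q$ is even, a set meeting every row in an odd number of places has an orbit of size at least $q^k$. Parseval's identity gives $\mathbb E\,\hat g_\theta(S)^2\le1/t$.
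- Negating $\xi_{a,i}$ has the same effect on $g_\theta$ as negating all $\theta_j$ with $j_a=i$. This also preserves the law, so $\mathbb E\,\hat g_\theta(S)\hat g_\theta(S')=0$ for $S\ne S'$.

Therefore $\mathbb E\langle g_\theta,h\rangle^2=\sum_S\hat h(S)^2\,\mathbb E\,\hat g_\theta(S)^2\le1/t$. ∎

From now on $\theta=(\theta_1,\dots,\theta_N)$ consists of $N$ such tables, and the $j$th record is $(\theta_{b,j})_{b\in[N]}$. We name the coordinates of a weight vector $w$ as follows:

- a scale coordinate $w_0$;
- record coordinates $u_b$, for $b\in[N]$;
- pointer coordinates $p_{a,i}$, for $(a,i)\in[k]\times[q]$;
- assignment coordinates $v_{a,i,r}$, for $(a,i,r)\in[k]\times[q]\times[m]$.

All our inputs vanish in the remaining coordinates.

A *data example* is drawn by choosing $b\in[N]$, a sign $s$, and $\xi$, uniformly and independently. Its input has $s$ in coordinate $u_b$, has $(1-\xi_{a,i})/2$ in each coordinate $p_{a,i}$, and is zero elsewhere. Its label is $s$ times the root of the tree built from $\theta_b$ and $\xi$.

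Let $\rho_b(w)=\mathbb E[Yf_w(X)\mid b]$ for a data example, and put $z(\xi)=\sum_{a,i}p_{a,i}(1-\xi_{a,i})/2$. Averaging over $s$ gives
$$\rho_b(w)=\operatorname{sgn}(u_b)\,\big\langle g_{\theta_b},\ \mathbf 1\{-|u_b|<z\le|u_b|\}\big\rangle.\tag{4}$$
Call $\theta$ *good* if $N^{-1}\sum_b|\rho_b(w)|\le5/q^2$ for every $w\in\mathbb R^d$.

**Lemma 2.** *A uniform $\theta$ is good with probability at least $19/20$.*

*Proof.* Let $\Gamma$ be the Gram matrix of $g_{\theta_1},\dots,g_{\theta_N}$. By Lemma 1, its Frobenius norm satisfies
$$N^{-2}\,\mathbb E\|\Gamma\|_F^2\le 1/N+1/t\le2q^{-12}.$$
By Markov's inequality, $\|\Gamma\|_F/N\le7q^{-6}$ with probability at least $19/20$. On this event, every $h$ with $|h|\le1$ satisfies
$$\frac1N\sum_b\langle g_{\theta_b},h\rangle^2\le\frac{\|\Gamma\|_{\rm op}}N\le7q^{-6}.$$

Fix $w$. The sets $\{\xi:-r<z(\xi)\le r\}$, $r\ge0$, are nested. Group them by the integer part of $q^2$ times their measure, and choose one set from each group. This gives at most $2q^2$ sets $E_1,E_2,\dots$, and every set in the chain differs from one of them in measure at most $q^{-2}$. By (4),
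$$|\rho_b(w)|\le q^{-2}+\Big(\sum_i\langle g_{\theta_b},\mathbf 1_{E_i}\rangle^2\Big)^{1/2}.$$
By Jensen's inequality, the average over $b$ is at most $(1+\sqrt{14})q^{-2}\le5q^{-2}$. ∎

We next add examples that select a record. Let $\Phi=(\varphi_{a,i})$ be a $k\times q$ array of formulas from $\mathcal S_m\cup\mathcal U_m$. We say that $\Phi$ *points to* $j\in[q]^k$ if $\varphi_{a,j_a}\in\mathcal S_m$ for every $a$ and all other entries lie in $\mathcal U_m$.

A strict affine inequality in $(u,p,v)$ can be written as an example with label $+1$. Write it in the form "affine function $>0$" with integer coefficients, and take these coefficients as the input, with the constant term in coordinate $w_0$. When $w_0=1$, the example is classified correctly exactly when the inequality holds. We use the following tests.

- The *range test* of a coordinate $y$ for the set $(r_1,r_2)\cup(r_3,r_4)$, where $r_1<r_2<r_3<r_4$, draws one of the inequalities $y>r_1$, $y<r_2$, $y>r_3$, $y<r_4$ uniformly. Its loss is $1/4$ if $y$ is in the set, in which case we say it is passed, and $1/2$ otherwise. The range of each $u$- and $v$-coordinate is $(-2,-1)\cup(1,2)$. The range of each pointer coordinate is $(-\frac1{kq},\frac1{kq})\cup(3,4)$.
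- The *clause test* of a clause of $\varphi_{a,i}$, with variables $r_1,r_2,r_3$ and literal signs $s_1,s_2,s_3$, is the inequality
$$s_1v_{a,i,r_1}+s_2v_{a,i,r_2}+s_3v_{a,i,r_3}+6-p_{a,i}>0.$$
- The *row test* of row $a$ is the inequality $\sum_ip_{a,i}>1$.

In every case, failing a test costs at least $1/4$ more than passing it.

A *formula test* picks $(a,i)$ uniformly and then a clause of $\varphi_{a,i}$ uniformly. It then performs one of six tests, chosen uniformly: the range tests of the clause's three assignment coordinates, the range test of $p_{a,i}$, the clause test, or the row test of $a$. The *anchor* is the example with label $+1$ that expresses $w_0>0$.

Let $Q$ be the following mixture.

| Component | Weight |
|---|---|
| the anchor | $1/2$ |
| a formula test | $1/4$ |
| the range test of a uniformly chosen $u_b$ | $1/5$ |
| a data example | $1/20$ |

Let $P_{\Phi,\theta}$ draw from $Q$ with probability $\nu$ and return the anchor otherwise. By (2), all inputs lie in $\{-d,\dots,d\}^d$. The input marginal does not depend on $\theta$. Put
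$$\lambda=(\gamma/2)^k\ \ge\ 12^{-k/2}\,t^{-1/2}.\tag{5}$$

**Lemma 3.** *Suppose that $\Phi$ points to $j$. Then $L^*(\mathcal F_d,P_{\Phi,\theta})\le\nu$ for every $\theta$. If $\theta$ is good, then every $w$ satisfies*
$$L(f_w,P_{\Phi,\theta})-L^*(\mathcal F_d,P_{\Phi,\theta})\ge\frac{\nu\lambda}{20}\operatorname{err}(w),$$
*where $\operatorname{err}(w)$ is the fraction of $b\in[N]$ with $\operatorname{sgn}u_b\ne\theta_{b,j}$.*

*Proof.* If $w_0>0$, rescale so that $w_0=1$. Let $\pi(w)$ be the probability that the test chosen in a formula test is failed. Let $o_b$ be the indicator that $u_b$ is out of range. Then
$$L(f_w,Q)\ge L_0+\frac{\pi(w)}{16}+\frac1N\sum_b\Big(\frac{o_b}{20}-\frac{\rho_b(w)}{40}\Big),\tag{6}$$
with equality when $\pi(w)=0$. Here $L_0\le\frac1{16}+\frac1{20}+\frac1{40}<\frac14$ does not depend on $w$.

Call $w$ *aligned* if $p_{a,j_a}\in(3,4)$ for every $a$ and $|p_{a,i}|<1/(kq)$ for all other entries. Suppose that $w$ is aligned and $o_b=0$. If $\xi_{a,j_a}=1$ for every $a$, then $|z(\xi)|<1$. Otherwise $z(\xi)>2$. The set in (4) is therefore $\{\xi:\xi_{a,j_a}=1\text{ for all }a\}$, and (3) gives
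$$\rho_b(w)=\lambda\,\theta_{b,j}\operatorname{sgn}u_b.\tag{7}$$

Define $w^*$ by $w_0=1$, $u_b=\frac32\theta_{b,j}$ and $p_{a,j_a}=\frac72$, with all other pointer coordinates zero. Set its assignment coordinates to $\pm\frac32$, following a satisfying assignment for each $\varphi_{a,j_a}$. This vector is aligned and passes every test, so $L(f_{w^*},Q)=L_0-\lambda/40$. It also classifies the anchor correctly. This proves the first claim, and shows that the excess risk of any $w$ is at least $\nu D$, where
$$D=L(f_w,Q)-L(f_{w^*},Q).$$
It remains to show that $D\ge\lambda\operatorname{err}(w)/20$ for good $\theta$.

*Case 1: $w_0\le0$.* The anchor is misclassified, so $D\ge1/4\ge\lambda/20$.

*Case 2: $w_0=1$ and $w$ is not aligned.* We claim that $\pi(w)\ge\beta/(6kq)$. This is immediate if a pointer coordinate is out of range, so suppose all are in range.

If $p_{a,i}>3$ for some $i\ne j_a$, the assignment $(\operatorname{sgn}v_{a,i,r})_r$ violates at least a fraction $\beta$ of the clauses of $\varphi_{a,i}$. For each violated clause, either one of its three range tests fails, or the three signed coordinates sum to less than $-3$ and the clause test fails. The claim follows. If there is no such $(a,i)$, then some row has all its pointer coordinates below $1/(kq)$. Its row test fails, and the claim follows again.

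By (2), $\pi(w)/16\ge1/(4q^2)$. Since $\theta$ is good, (6) gives
$$D\ge\frac1{4q^2}-\frac1{8q^2}+\frac\lambda{40}.$$
Goodness applied to $w^*$ gives $\lambda\le5/q^2$. Hence $D\ge\lambda/20$.

*Case 3: $w_0=1$ and $w$ is aligned.* By (6), $D$ is at least the average over $b$ of $o_b/20+(\lambda-\rho_b(w))/40$. If $o_b=1$, this term is at least $(1+\lambda)/40\ge\lambda/20$. If $o_b=0$, then by (7) it equals $\lambda/20$ when $\operatorname{sgn}u_b\ne\theta_{b,j}$ and zero otherwise. ∎

The last lemma says that it is hard even to rule out half of the possible values of $j$.

**Lemma 4.** *Let $k$ be fixed and let $q$ be polynomially bounded in $m$. Suppose that for all large $m$ there is a nondeterministic circuit of size polynomial in $m$ which*

1. *accepts $(\Phi,j)$ for at least half of all $j$, whenever every entry of $\Phi$ lies in $\mathcal U_m$;*
2. *rejects $(\Phi,j)$ whenever $\Phi$ points to $j$.*

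*Then $\mathsf{coNP}\subseteq\mathsf{NP/poly}$.*

*Proof.* A *context* $\tau$ consists of an index $j$, a row $a$, and an array with the entry $(a,j_a)$ left blank. Let $\tau(\varphi)\in\{0,1\}$ indicate acceptance when the blank is filled with $\varphi$.

Take any distributions $\mu_0$ on $\mathcal U_m$ and $\mu_1$ on $\mathcal S_m$. Choose $j$ uniformly. Draw the entries $(1,j_1),\dots,(a,j_a)$ from $\mu_1$ and all other entries from $\mu_0$, independently. Let $\alpha_a$ be the probability of acceptance. When $a=0$ the array is independent of $j$, so $\alpha_0\ge1/2$. Also $\alpha_k=0$. Hence $\alpha_{a-1}-\alpha_a\ge1/(2k)$ for some $a$. Fixing all choices except the entry $(a,j_a)$ gives a context with
$$\mathbb E_{\mu_0}\tau(\varphi)-\mathbb E_{\mu_1}\tau(\varphi)\ge1/(2k).$$

Consider the finite game in which one player picks $\tau$, the other picks $(\varphi_0,\varphi_1)\in\mathcal U_m\times\mathcal S_m$, and the payoff is $\tau(\varphi_0)-\tau(\varphi_1)$. Only the marginals of the second player's mixed strategy matter. By the minimax theorem, there is a distribution on contexts such that
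$$\mathbb E_\tau\tau(\varphi_0)-\mathbb E_\tau\tau(\varphi_1)\ge1/(2k)\qquad\text{for all }(\varphi_0,\varphi_1).$$

There are $2^{O(m\log m)}$ formulas. By Hoeffding's inequality and a union bound, some list of $O(k^2m\log m)$ contexts approximates every mean $\mathbb E_\tau\tau(\varphi)$ to within $1/(5k)$. So there is a threshold that the number of accepting contexts reaches for every formula in $\mathcal U_m$ and for none in $\mathcal S_m$. A nondeterministic circuit verifies that the threshold is reached by guessing that many accepting computations. Fact 1 completes the proof. ∎

We can now prove the main result.

**Theorem 1.** *Assume $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$. For every $\kappa\ge1$ there is $c_\kappa>0$ with the following property. For every efficient sequence of schemes for the halfspace classes $\mathcal F_d$ with $d\le B\le d^\kappa$, and every sequence $\nu=\nu(d)\in(0,1]$,*
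$$\Delta_\nu\ge c_\kappa\,\nu\sqrt{d/B}$$
*for infinitely many $d$.*

*Proof.* Take $k=\lceil13\kappa\rceil$, $N=\lfloor d/2\rfloor$ and $m=\lfloor\sqrt d\rfloor$. Let $q$ be the least even integer with $q\ge24k/\beta$ and $Nq^k\ge100B$. Minimality and $B\ge d$ give $t\le C_\kappa B/d$ for a constant $C_\kappa$. In particular $q=O(d^{1/13})$, so (2) holds for large $d$. By (5), we can choose $c_\kappa>0$ so that $c_\kappa\sqrt{d/B}\le\lambda/400$.

Suppose, for a contradiction, that $\Delta_\nu\le\nu\lambda/400$ for all large $d$. Given any array $\Phi$, draw $\theta$ uniformly, draw $n$ examples from $P_{\Phi,\theta}$, and run the encoder. Let $V=(X^n,\omega,J)$. With $b$ uniform on $[N]$ and independent of everything else, put
$$\alpha(\Phi,j)=\operatorname{adv}(\theta_{b,j}\mid b,V).$$

The pair $(X^n,\omega)$ is independent of $\theta$, so $I(\theta;V)\le B$. By (1),
$$\frac1t\sum_j\alpha(\Phi,j)\le\sqrt{\frac{2B\ln2}{Nt}}<\frac18.$$
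Thus, for every $\Phi$, at least half of the indices $j$ have $\alpha(\Phi,j)\le1/4$.

Now suppose that $\Phi$ points to $j$. Fix a weight vector for each halfspace, and let $\hat w$ be the one representing the learner's output. It is a function of $V$. For each good $\theta$, Lemma 3 gives
$$\mathbb E[\operatorname{err}(\hat w)\mid\theta]\le\frac{20\Delta_\nu}{\nu\lambda}\le\frac1{20}.$$
By Lemma 2, $\mathbb E\operatorname{err}(\hat w)\le1/10$. So $\operatorname{sgn}\hat u_b$ guesses $\theta_{b,j}$ with error probability at most $1/10$, and $\alpha(\Phi,j)\ge4/5$.

Finally, the pair $((b,V),\theta_{b,j})$ can be sampled to within total variation $1/100$ by a circuit of size polynomial in $d$. Indeed, $n$ and $Nt$ are polynomially bounded, each label requires evaluating one tree with $t$ leaves, and the encoder is efficient. The sampler never runs the learner. Its description is computable in polynomial time from $(\Phi,j)$, given the encoder and $O(\log d)$ digits of $\nu$ as advice.

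Fact 2 now supplies circuits satisfying both hypotheses of Lemma 4. Every large $m$ arises as $\lfloor\sqrt d\rfloor$, so $\mathsf{coNP}\subseteq\mathsf{NP/poly}$, a contradiction. ∎

**Corollary 1.** *Assume $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$. For every $r>0$ there is $c>0$ with the following property. If $d^{-r}\le\varepsilon(d)\le c$, then every efficient sequence of schemes with $\Delta_1\le\varepsilon$ for all large $d$ uses $B\ge cd/\varepsilon^2$ bits for infinitely many $d$.*

*Proof.* Take $\kappa=1+2r$ and $c=\min(c_\kappa,1)^2/4$. If the conclusion fails, pad the messages to length $B'=\lceil cd/\varepsilon^2\rceil$ for all large $d$. Then $d\le B'\le2cd/\varepsilon^2\le d^\kappa$. Theorem 1 gives $\Delta_1\ge c_\kappa\varepsilon/\sqrt{2c}>\varepsilon$ infinitely often. ∎

The next theorem shows how tight these bounds are. Its constructions are standard and are given in the Appendix.

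**Theorem 2.** *Fix $\kappa$, let $d\le B\le n\le d^\kappa$ with $d$ large, and put $h=\log(2n)$. There is an absolute constant $C$ for which the following hold.*

*(a) If $B\ge d\log(en/d)$, an unrestricted scheme has $\Delta_1\le C\sqrt{d/n}$.*

*(b) An efficient scheme has $\Delta_1\le C\sqrt{d/B}$.*

*(c) If $B\ge4dh^2$, then for each $\nu$ an efficient scheme has*
$$\Delta_\nu\le C\Big(\nu h\sqrt{d/B}+\sqrt{\nu dh/n}+dh/n\Big).$$

**Remark 1.** Take $n$ of order $d/\varepsilon^2$. An unrestricted encoder attains excess risk $\varepsilon$ with $O(d\log(1/\varepsilon))$ bits. Under the hypotheses of Corollary 1, an efficient encoder needs a constant fraction of the $n$ bits that the raw labels occupy. Giving it polynomially many more samples does not reduce the order of the required message length.

**Remark 2.** The last two terms in (c) are the usual bound for ERM on uncompressed data. The first term is the cost of compression, and it matches Theorem 1 up to a factor $O(\log n)$.

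**Remark 3.** Theorem 1 cannot be made unconditional without proving a circuit lower bound. If $\mathsf{NP}\subseteq\mathsf{P/poly}$, an efficient encoder can run ERM and send an $O(d\log n)$-bit hash of the resulting pattern. Growth of the dimension is also needed, because ERM takes time polynomial in $n$ for fixed $d$.

## IV. Example: regression in Gaussian noise

We turn to the observation model used as an example in [1]:
$$Y_i=f(X_i)+\sigma Z_i,\qquad 1\le i\le n.$$
The inputs are uniform, here on a finite grid of sensor locations. The $Z_i$ are independent standard normal variables, independent of the inputs, and $f$ belongs to a known class of functions with values in $[0,1]$. Under squared loss the excess risk is $\|\hat f-f\|^2$, the mean squared error over the grid. An efficient encoder reads each $Y_i$ clipped and rounded down to polynomially many binary digits. In this section the learner may output any function.

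We need a stronger hypothesis than before.

**Assumption G.** For every integer $r\ge2$ there are maps $G_N:\{0,1\}^N\to\{\pm1\}^{N^r}$, computable by polynomial-size circuits, with the following property. No family of polynomial-size nondeterministic circuits, for all large $N$, accepts at least half of all strings while rejecting every string in the range of $G_N$.

This is a polynomial-stretch form of Rudich's demi-bit hypothesis. It follows from his conjecture that super-bits exist [20], [21].

Fix $\kappa\ge1$. Put $N=\lfloor d/3\rfloor$, $r=\lfloor2\kappa\rfloor+1$ and $M=N^r$. Split the grid $[M]$ into $N$ equal blocks, and let $b(x)$ be the block containing $x$. For $u\in\{\pm1\}^N$ and $S\in\{\pm1\}^M$, put
$$f_{a,u,S}(x)=\tfrac12+a\,u_{b(x)}S_x.$$
Let $\mathcal G_d$ consist of these functions with $a\in\{2^{-1},\dots,2^{-N}\}$ and $S$ in the range of $G_N$. Then $|\mathcal G_d|\le N4^N\le2^d$, and every member has a polynomial-size circuit.

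We use a standard strong data-processing bound, of the kind employed in [5].

**Lemma 5.** *Let $Y_i=\frac12+aW_i+\sigma Z_i$, where $0<a\le\sigma$ and the $W_i$ are independent fair signs, independent of $Z^n$. If $J$ is a $B$-bit function of $Y^n$, then $I(W^n;J)\le4a^2B/\sigma^2$.*

*Proof.* Consider one coordinate, and put
$$\psi=\mathbb E[W|Y]=\tanh\big(a(Y-\tfrac12)/\sigma^2\big).$$
This variable is symmetric and satisfies $|\psi|\le a|Y-\frac12|/\sigma^2$. Hence
$$\mathbb Ee^{s\psi}=\mathbb E\cosh(s\psi)\le\exp\frac{s^2a^2(a^2+\sigma^2)}{2\sigma^4}\le e^{s^2a^2/\sigma^2}.$$
Let $W-Y-U$ be a Markov chain, and measure information in nats for the moment. The variational formula for divergence gives
$$(\mathbb E[\psi|U])^2\le\frac{4a^2}{\sigma^2}D(P_{Y|U}\|P_Y).$$
Bounding divergence by $\chi^2$-divergence gives $I(W;U)\le\mathbb E(\mathbb E[W|U])^2$, and $\mathbb E[W|U]=\mathbb E[\psi|U]$. Thus $I(W;U)\le(4a^2/\sigma^2)I(Y;U)$, in any unit.

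Given $Y^{i-1}$, the vector $W^{i-1}$ is independent of $(W_i,J)$. Also $W_i-Y_i-(J,Y^{i-1})$ is a Markov chain. Therefore
$$I(W^n;J)\le\sum_iI(W_i;J,Y^{i-1})\le\frac{4a^2}{\sigma^2}\sum_iI(Y_i;J,Y^{i-1})=\frac{4a^2}{\sigma^2}I(Y^n;J),$$
and $I(Y^n;J)\le B$ bits. ∎

**Theorem 3.** *Suppose Assumption G holds. Fix $\sigma>0$ and $\kappa\ge1$, and let $d\le B\le n\le d^\kappa$. Write $\Delta=\sup_{f\in\mathcal G_d}\mathbb E\|\hat f-f\|^2$. There are $c,C>0$, depending only on $\sigma$, such that:*

*(a) every efficient sequence of schemes has $\Delta\ge cd/B$ for infinitely many $d$, even if $\hat f$ may lie outside $\mathcal G_d$;*

*(b) an efficient scheme, in which each of $B$ sensors sends one bit, has $\Delta\le Cd/B$;*

*(c) an unrestricted scheme has $\Delta\le Cd/n$.*

*Proof.* (a) Let $a$ be the largest power of two with $a\le1/2$ and $a^2\le\sigma^2N/(600B)$. For large $d$ we have $a\ge2^{-N}$ and $a^2/10\ge cd/B$, where $c$ depends only on $\sigma$. Suppose that $\Delta\le a^2/10$ for all large $d$.

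For any $S\in\{\pm1\}^M$, draw $u$ uniformly, generate a sample from $f_{a,u,S}$, and run the encoder. With $V=(X^n,\omega,J)$ and an independent uniform $b\in[N]$, put $\alpha(S)=\operatorname{adv}(u_b\mid b,V)$.

First let $S$ be in the range of $G_N$. Guess $u_b$ by the sign of the mean of $(\hat f(x)-\frac12)S_x$ over block $b$. By the Cauchy–Schwarz inequality, a wrong guess forces mean squared error at least $a^2$ on that block. The probability of error is therefore at most $1/10$, so $\alpha(S)\ge4/5$.

Next let $S$ be uniform. The inputs are distinct except with probability at most $n^2/M=o(1)$. Condition on $\omega$ and on distinct inputs. The signs $W_i=u_{b(X_i)}S_{X_i}$ are then independent and fair, and $u$ is independent of $S$. Lemma 5 gives
$$I(u;S,J)=I(u;J|S)\le I(W^n;J)\le N/150.$$
By (1), $\mathbb E\,\alpha(S)\le\sqrt{(2\ln2)/150}+o(1)$, which is below $1/8$ for large $d$. Hence at least half of all strings $S$ have $\alpha(S)\le1/4$.

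Given $S$, the pair $((b,V),u_b)$ can be sampled to within total variation $1/100$ in polynomial time, with the encoder and polynomially many digits of $\sigma$ as advice. Fact 2 now gives circuits that contradict Assumption G.

(b) Send $\mathbf 1\{Y_i\ge1/2\}$ for $i\le B$. The regression function of this bit is $H(f(x)-\frac12)$, where $H$ is the $N(0,\sigma^2)$ distribution function. It belongs to a known class of at most $2^d$ functions with values in $[0,1]$. Least squares over this class has expected squared error $O(d/B)$ [22, Theorem 7.1]. On $[-\frac12,\frac12]$ the derivative of $H$ is bounded below in terms of $\sigma$, so the same order holds for the corresponding estimate of $f$.

(c) The encoder computes the estimate in (b) from all $n$ observations and sends its index, using $d$ bits. ∎

## V. Discussion and future work

The model of [1] gives the encoder all the data, so unrestricted joint design makes the rate constraint almost costless. With efficient encoders, and under the assumptions stated above, the constraint matters again. For halfspaces, and for the regression classes of Section IV, a rate $R\le1$ has the same worst-case effect, up to constants, as reducing the sample size from $n$ to $nR$. In both problems an order-optimal encoder ignores the hypothesis class and treats each observation separately. This supports the modular approach of [1] on computational grounds. It also shows that, for these problems, efficient block coding gains at most a constant factor over a fully distributed scheme.

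Several questions remain. Theorem 1 uses the requirement that the learner output a halfspace, and we do not know whether that requirement can be removed. Theorem 3 has no such requirement, but its classes are built from a generator, and a natural regression class with the same behavior would be of interest. Our constant $c_\kappa$ decays with $\kappa$ because of the depth of the majority tree, and we do not know whether it can be made absolute. Finally, all our bounds are for one-way communication. In the construction of Section III, a short message from the learner naming the selected record would remove the obstacle, so a lower bound with feedback needs a different construction.

## Appendix: Proof of Theorem 2

The class $\mathcal F_d$ has VC dimension $d$. We use three standard facts [23]. On $s$ points the class realizes at most $(s+1)^d$ patterns, and at most $(es/d)^d$ if $s\ge d$. ERM on $s$ examples has expected excess risk $O(\sqrt{d/s})$. When $L^*\le\nu$, its expected excess risk is also
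$$O\Big(\sqrt{\nu d\log(2s)/s}+d\log(2s)/s\Big).\tag{A.1}$$

(a) The encoder sends the index of an empirically optimal pattern among those realized on $X^n$. The learner returns a halfspace with that pattern, which is an empirical risk minimizer.

(b) The encoder sends the first $B$ labels, and the learner runs ERM on them.

(c) We use random binning, as in Slepian–Wolf coding [24]. Put
$$s=\min\{n,\lfloor B/(4e\nu h)\rfloor\},\qquad r=\lceil2e\nu s+h\rceil.$$
The encoder regards $Y^s$ as a binary vector and sends its product, modulo two, with a uniformly random $B\times s$ matrix taken from $\omega$.

Let $K$ be the set of vectors within Hamming distance $r$ of a halfspace pattern on $X^s$. The learner can compute $K$. An optimal halfspace makes more than $r$ errors with probability at most $(e\nu s/r)^r\le2^{-r}\le1/(2n)$. Hence $Y^s\in K$ except with that probability.

We have $|K|\le(s+1)^{d+r}\le2^{h(d+r)}$. For large $d$,
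$$h(d+r+1)\le h(d+h+2)+B/2\le2dh+B/2\le B.$$
So the probability that a member of $K$ other than $Y^s$ has the same hash is at most $|K|2^{-B}\le1/(2n)$.

The learner therefore recovers $Y^s$ with probability at least $1-1/n$. It then runs ERM, and its expected excess risk is at most (A.1) plus $1/n$. If $s=n$, this gives the last two terms in (c). Otherwise $s\ge B/(8e\nu h)$, and (A.1) is
$$O\big(\nu h\sqrt{d/B}+\nu h^2d/B\big).$$
Since $h\sqrt{d/B}\le1/2$, this is $O(\nu h\sqrt{d/B})$. ∎
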